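# CLAUSE SWELL IN THE INDUCTION OF DETERMINATE LOGIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Bottom-up learners build a relative least general generalisation (rlgg) by merging examples. Muggleton and Feng bounded the length of determinate rlggs and observed that it tends eventually to fall as examples are added. This paper asks whether a short final clause can always be reached through short intermediate ones. For determinate clauses it cannot, even with optimal logical reduction and a fixed background of four facts. There are $n$ examples, of arity polynomial in $n$, whose rlgg reduces to polynomial length, while every proper subset containing at least half of them attains the worst-case length up to a constant factor in the exponent. This holds at each depth from 2 upwards, and gives length $2^{\Omega(n)}$ at logarithmic depth.

For a restricted language, merging is Berge multiplication of a hypergraph. With $n$ edges, $t$ vertices and $s$ minimal transversals, the worst-case intermediate size under the best order is shown to be $(st)^{\Theta(\sqrt n)}$. In terms of the combined input and output size $N$, this raises Takata's lower bound from $N^{\Omega(\log\log N)}$ to $2^{\Omega(N^{1/12})}$.

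## 1 Introduction

Consider a learner whose whole background knowledge $\mathcal K$ is the truth table of conjunction.

```
and(0,0,0).   and(0,1,0).   and(1,0,0).   and(1,1,1).
```

It receives $3k$ positive examples of a predicate with Boolean arguments $X_1,Y_1,\dots,X_k,Y_k,M$. For each $a\le k$, one example is 0 only at $X_a$, one is 0 only at $Y_a$, and one is 0 only at $X_a$, $Y_a$ and $M$. These examples obey $2^k$ rules: choose $X_a$ or $Y_a$ for each $a$, and the chosen arguments together imply $M$. A determinate clause that enforces them all is exponentially long.

Now add a *guard*, an example that is 0 only at $M$. It refutes all $2^k$ rules, and the least general clause then says only that some argument is 0. The long intermediate clause was avoidable, since the learner could have begun with the guard and the other examples having a single 0.

The question is whether some such arrangement always exists. It arises from Muggleton and Feng's analysis of GOLEM [11], which builds on Plotkin's rlgg [12]. Their Corollary 10 bounds clause length by an exponential in the number of examples. Their Theorem 13 bounds the length of an $ij$-determinate rlgg by a polynomial of degree $j^i$ in the number $t$ of terms in the head. Their Table 1 records lengths far below these bounds, which typically rise and then fall. One might therefore hope for a better bound in terms of the length of the final clause, at least if the examples are well ordered and each clause is logically reduced.

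The results below show how much of this hope survives. All concern the background $\mathcal K$.

- **Determinate rlggs.** Ordering and logical reduction can save at most a constant factor in the exponent of the worst-case bounds, even when the final rlgg reduces to a depth-2 clause of length $O(t^3)$. The lower bound covers every tree of pairwise merges and every determinate rewriting of the intermediate clauses (Theorem 9, Corollary 10).
- **Horn envelopes.** There are $n$ Boolean vectors whose Horn envelope has polynomial size, but whose incremental computation meets an envelope of size $2^{\Omega(n)}$ in every order (Corollary 11).
- **Berge multiplication.** If clauses may only forbid combinations of arguments, a good order brings the exponent down to $O(\sqrt n)$, and this is optimal (Theorems 12 and 14).

Earlier work shows that the final answer may be large or hard to learn. Kautz, Kearns and Selman [9] and Kuznetsov [10] give small tables that need exponentially many Horn rules. The $3k$ examples above are Kuznetsov's. Cohen [5] proves cryptographic hardness of learning determinate clauses of logarithmic depth. These results do not concern the route to a short rlgg.

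The closest work is on Berge multiplication [2], which computes the minimal transversals of a hypergraph one edge at a time. Takata [13] proved an $N^{\Omega(\log\log N)}$ lower bound valid for every order, the strongest that I know of. Hagen [7] proved bounds of the same form for several refinements. Boros, Elbassioni and Makino [3] constructed orders that are subexponential in general, with an exponent of roughly the square root of the number of *vertices*, and quasi-polynomial for many classes. Section 4 shows that quasi-polynomial orders need not exist, although the problem has a quasi-polynomial algorithm [6].

Guards have a precedent in the dwarfed polytopes of Avis, Bremner and Seidel [1]. Bremner [4] proved a superpolynomial bound for incremental convex hulls under every order. The difficulty here is to make *every* example the guard of an exponential structure while keeping the interactions between those structures small.

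## 2 Determinate rlggs relative to conjunction

Examples are ground atoms of one predicate with $t$ arguments in $\{0,1\}$. Clause bodies use only `and`, and terms are variables or the constants 0 and 1. A clause $C$ *covers* a Boolean vector if $\mathcal K\wedge C$ entails the corresponding atom. Clauses are *equivalent* if they cover the same vectors. The *length* of a clause is its number of body literals.

Write the example set as $E=\{1,\dots,n\}$. The *column* of an argument is the set of examples in which it is 1. Different arguments count as different columns even when these sets coincide. A vector is identified with the set $Z$ of columns at which it is 1. Its *extent* is
$$\operatorname{ext}(Z)=\bigcap_{S\in Z}S,\qquad \operatorname{ext}(\emptyset)=E .$$

Let $A\subseteq E$ be nonempty. A *rule* $Z\to S$ is *valid on* $A$ if $A\cap\operatorname{ext}(Z)\subseteq S$. The rule $Z\to0$ is valid if $A\cap\operatorname{ext}(Z)$ is empty. A vector $Z$ is *$A$-closed* if $A\cap\operatorname{ext}(Z)$ is nonempty and lies in no column outside $Z$. Equivalently, $Z$ is the coordinatewise product of a nonempty set of examples from $A$.

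**Definition 1** *An ordered clause is determinate if the first two arguments of each body literal are constants or occur earlier in the clause. Constants and head variables have depth 0. The depth of a literal, and of any variable it introduces, is one more than the larger depth of its first two arguments. The depth of a clause is the largest depth of its literals.*

This is the mode `and(in,in,out)`, which has degree $j=2$.

In Plotkin's rlgg of $A$, a term corresponds to the subset of $A$ on which it takes the value 1. Thus 0 is $\emptyset$, 1 is $A$, the head arguments are the sets $S\cap A$, and the literals are $\mathrm{and}(U,V,U\cap V)$. Inspection of the four facts shows that a literal of this clause can determine a new variable only in its third place. The $i2$-determinate rlgg, written $R_i(A)$, is therefore obtained from the head terms and constants by $i$ rounds of pairwise intersection.

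**Lemma 2** *(a) A clause covering $A$ covers every $A$-closed vector.*

*(b) Every determinate clause of depth at most $i$ that covers $A$ $\theta$-subsumes $R_i(A)$. In particular, vectors covered by $R_i(A)$ obey all rules valid on $A$ with at most $2^{i-1}$ premises.*

*(c) The length of $R_i(A)$ is at most*
$$U_i(A)=\min\{4^{|A|},\,(t+2)^{2^i}\}.$$

**Proof.** (a) The coordinatewise product of two facts of $\mathcal K$ is a fact of $\mathcal K$. So the product of substitutions witnessing coverage again witnesses coverage.

(b) Send each variable to the set of examples on which it evaluates to 1. This maps head to head and literals to literals, without increasing depth. A rule with at most $2^{i-1}$ premises is expressed by computing their product $U$ in depth at most $i-1$ and adding $\mathrm{and}(U,W,U)$, where $W$ is the conclusion.

(c) There are at most $t+2$ terms initially. Each round at most squares their number, which never exceeds $2^{|A|}$. A literal is specified by two terms available after $i-1$ rounds. □

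Part (c) is the form that the two bounds of [11] take for $\mathcal K$. A lower bound should survive the removal of redundant literals, so the following measure is used.

**Definition 3** *The reduced length $\lambda_i(A)$ is the least length of a clause $C$ such that*

1. *$C$ results from deleting zero or more literals from a determinate clause, of any depth, that covers $A$; and*
2. *every vector covered by $C$ is covered by $R_i(A)$.*

Every logical reduction of $R_i(A)$ qualifies, as does every equivalent determinate clause. In particular $\lambda_i(A)\le U_i(A)$. The next lemma adapts the familiar argument that certain premises must appear in every basis of implications (compare [10]).

**Lemma 4** *Let $Z_1,\dots,Z_L$ be distinct vectors, each with at least two elements and none covered by $R_i(A)$. If every proper subset of each $Z_l$ is $A$-closed, then $\lambda_i(A)\ge L/2$.*

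**Proof.** Let $C$ be as in Definition 3, obtained from the determinate clause $D$. Each term of $D$ computes a monomial, meaning either 0 or a possibly empty product of arguments. Substitute these monomials into $C$. Each body literal becomes an equation between two monomials. Repeated variables and constants in the head give further equations, whose sides involve at most one argument each.

A vector satisfying all these equations is covered by $C$. Every vector covered by $D$ satisfies them, so by Lemma 2(a) every $A$-closed vector does.

Since $C$ does not cover $Z_l$, some equation has one side 1 and the other 0 at $Z_l$. The first side is the product of a set $Y\subseteq Z_l$. Monomials are monotone, so the vector $Y$ violates the same equation. Hence $Y$ is not $A$-closed, which forces $Y=Z_l$. As $|Z_l|\ge2$, the equation comes from the body. Each body literal supplies only two sides. □

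## 3 Swell in determinate rlggs

The table is built in two stages. The first gives each example a large supply of rules that it alone refutes. The second adds columns that make the rules valid on the whole table easy to describe. Throughout, $n$ is sufficiently large.

### 3.1 Guarded blocks

A *block of type $(q,k)$*, where $q\in E$, consists of a column $M$ and columns $S_{a,b}$ for $1\le a\le k$ and $1\le b\le n$. The guard $q$ belongs to every $S_{a,b}$ and does not belong to $M$. Every other example is treated independently as follows.

- With probability $3/4$ it belongs to no column of the block.
- Otherwise it chooses a *group* $a$ uniformly from $\{1,\dots,k\}$ and joins every $S_{a',b}$ with $a'\ne a$. A fair coin then makes it *special* or *ordinary*. A special example joins no further column of the block. An ordinary example joins $M$, and joins each $S_{a,b}$ independently with probability $1/2$.

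For $\beta\in\{1,\dots,n\}^k$ put $Z_\beta=\{S_{1,\beta_1},\dots,S_{k,\beta_k}\}$. Apart from $q$, only ordinary examples can lie in all these columns. Hence
$$\operatorname{ext}(Z_\beta)\setminus M=\{q\}. \tag{1}$$

Take $n$ independent blocks of each type $(q,k)$ with $q\in E$ and $2\le k\le n/(1500\ln n)$. Call their columns *primary*. There are at most $n^3$ blocks and at most $n^5$ primary columns. By (1), the examples are distinct.

**Definition 5** *A set $A\subseteq E$ is balanced if no column contains more than two thirds of it. A block is good for $A$ if $A$ contains*

1. *a special example of group $a$, for every $a$;*
2. *an ordinary example of group $a$ in $S_{a,b}\setminus S_{a,b'}$, for every $a$ and all $b\ne b'$;*
3. *an ordinary example of group 1 in $S_{1,b}\setminus R$, for every $b$ and every primary column $R$ of another block.*

Hoeffding's inequality [8] is used in the following form. In $r$ independent trials, or $r$ draws without replacement, the number of successes exceeds its mean by $\delta r$ or more with probability at most $e^{-2\delta^2r}$.

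**Lemma 6** *With probability tending to 1, all of the following hold.*

*(a) Every primary column has at most $n/3$ elements.*

*(b) Every block is good for $E$.*

*(c) For every balanced $A$ and every type $(q,k)$ with $|A|\ge1500k\ln n$, some block of that type is good for $A$.*

**Proof.** The number of examples that choose a group in a given block is binomial with mean $(n-1)/4$. Hoeffding's inequality and a union bound over the blocks give (a).

Next fix a block of type $(q,k)$ and a set $A$ with $|A|\ge1500k\ln n$. Fix also at most $n^5$ sets $R$, each satisfying $|A\setminus R|\ge|A|/3$, and impose condition 3 for these sets only. There are at most $n^7$ requirements. Each has at least $|A|/3-1\ge|A|/4$ candidate examples, and the candidates succeed independently with probability at least $1/(32k)$. So some requirement fails with probability at most
$$n^7e^{-|A|/(128k)}\le n^{-4}. \tag{2}$$

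Apply (2) with $A=E$, conditioning on the other blocks. The probability that (a) holds and (b) fails is at most $n^3n^{-4}$.

For (c), fix $A$ and $(q,k)$. Suppose that $A$ is balanced and all $n$ blocks of this type fail. Choose one failed requirement for each block. If it refers to a column of another block of the same type, join the two blocks by an edge. Every subgraph has at most as many edges as vertices, and so has a vertex of degree at most 2. The graph is therefore 3-colourable and has an independent set $I$ with $|I|\ge n/3$. Each block in $I$ fails a requirement that involves no other block in $I$.

For a fixed $I$, condition on all blocks outside $I$. If one of their columns contains more than two thirds of $A$, then $A$ is not balanced. Otherwise (2) applies independently to the blocks in $I$. Summing over $I$, $A$ and $(q,k)$, the probability that (c) fails is at most $4^n n^2 n^{-4n/3}$, which tends to 0. □

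Fix blocks with these three properties.

### 3.2 Auxiliary columns

Two distinct primary columns are *compatible* if they are $S_{a,b}$ and $S_{a',b'}$ in the same block with $a\ne a'$. Otherwise they *clash*. For each clashing pair, with intersection $V$, add the *auxiliary* columns
$$V\setminus\{e\}\quad(e\in E),\qquad\qquad V_{R,r}=V\setminus(\{1,\dots,r\}\setminus R)\quad(0\le r\le n),$$
where $R$ ranges over the primary columns and the empty set.

This completes the table, and its arity satisfies $t+2\le n^{17}$. Each auxiliary column lies inside both members of its pair, so the balanced sets are unchanged.

**Lemma 7** *If a block is good for $A$, then every proper subset of each of its vectors $Z_\beta$ is $A$-closed. If its guard is in $A$, then $Z_\beta$ is also $A$-closed.*

**Proof.** Let $Z\subseteq Z_\beta$ be a vector of the kind described, and let $R\notin Z$ be primary. An example of $A$ in $\operatorname{ext}(Z)\setminus R$ is found as follows.

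- If $R$ belongs to another block, use condition 3 with $b=\beta_1$.
- If $R=S_{a,b'}$ with $b'\ne\beta_a$, use condition 2 with $b=\beta_a$.
- If $R=S_{a,\beta_a}$, use a special example of group $a$.
- If $R=M$, use a special example of a group omitted by $Z$, or the guard if $Z=Z_\beta$.

Thus $A\cap\operatorname{ext}(Z)$ is nonempty and lies in no primary column outside $Z$. If it lay in an auxiliary column, it would lie in two clashing columns. Both would then belong to $Z$, which is impossible. □

**Lemma 8** *A vector that obeys every rule valid on $E$ with at most two premises is $E$-closed.*

**Proof.** Let $Z$ be such a vector and put $F=\operatorname{ext}(Z)$. The claim is immediate if $|Z|\le1$. If $Z$ contains an auxiliary column, rules with one premise put the corresponding clashing pair in $Z$. So if $|Z|\ge2$ and $Z$ contains no clashing pair, then $Z\subseteq Z_\beta$ for some block and some $\beta$. Lemmas 6(b) and 7 settle this case.

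Suppose then that $Z$ contains a clashing pair. For any such pair, with intersection $V$, two facts hold.

(i) *If $e\notin F$ then $V\setminus\{e\}\in Z$.* The pair implies the columns $V_{R,0}=V$. Some $S\in Z$ omits $e$, and $V$ and $S$ together imply $V\setminus\{e\}$.

(ii) *If $\{1,\dots,r\}\setminus R$ is disjoint from $F$ then $V_{R,r}\in Z$.* Use induction on $r$. If $r\in R$, then $V_{R,r}$ equals $V_{R,r-1}$ as a set. Otherwise it is the intersection of $V_{R,r-1}$ with $V\setminus\{r\}$, which is in $Z$ by (i).

If $F$ were empty, (ii) would put the empty column $V_{\emptyset,n}$ in $Z$, violating $V_{\emptyset,n}\to0$. So $F\ne\emptyset$.

If a primary column $R$ contains $F$, then (ii) gives $V_{R,n}=V\cap R\in Z$, and hence $R\in Z$.

Finally, let an auxiliary column $H$ contain $F$. Both members of its own pair contain $F$, so they belong to $Z$. The examples removed in the definition of $H$ are outside $F$. Applying (i) or (ii) to that pair gives $H\in Z$. □

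### 3.3 The lower bound

**Theorem 9** *For every sufficiently large $n$ there is a set $E$ of $n$ examples, of arity $t\le n^{17}-2$, with the following properties for all $i\ge2$.*

*(a) $R_i(E)$ is equivalent to a determinate clause of depth 2 and length at most $2(t+1)^3$.*

*(b) Every balanced proper subset $A$ with $|A|\ge3000\ln n$ satisfies*
$$\lambda_i(A)\ge\tfrac12n^k,\qquad k=\min\left\{2^{i-1},\left\lfloor\frac{|A|}{1500\ln n}\right\rfloor\right\}.$$
*Consequently $U_i(A)^c\le\lambda_i(A)\le U_i(A)$ for an absolute constant $c>0$.*

*(c) Every subset with at least $n/2$ elements is balanced. In a uniformly random order of $E$, with probability at least $1-1/n$, every prefix with at least $3000\ln n$ elements is balanced.*

**Proof.** (a) Take a head with $t$ distinct variables. For each rule $X\wedge Y\to W$ valid on $E$, add
$$\mathrm{and}(X,Y,U),\ \mathrm{and}(U,W,U)$$
with $U$ new. Here $X$ and $Y$ are head variables or 1, and $W$ is a head variable or 0. This clause has the stated depth and length. It covers $E$, and by Lemma 8 it covers only $E$-closed vectors. By Lemma 2(a) and (b) it is equivalent to $R_i(E)$.

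(b) Note that $k\ge2$. Choose $q\notin A$ and, by Lemma 6(c), a block of type $(q,k)$ that is good for $A$. By (1), each rule $Z_\beta\to M$ is valid on $A$. It has $k\le2^{i-1}$ premises and is violated by the vector $Z_\beta$, so $R_i(A)$ does not cover $Z_\beta$. Lemmas 7 and 4, applied to these $n^k$ vectors, give the first bound.

The second follows from $n^k/2\ge n^{k/2}$ together with
$$n^{2^{i-1}}\ge(t+2)^{2^i/34},\qquad n^{\lfloor|A|/(1500\ln n)\rfloor}\ge e^{|A|/3000}.$$

(c) Columns have at most $n/3$ elements, which gives the first statement. A given primary column contains more than two thirds of a random prefix of length $r$ with probability at most $e^{-2r/9}$. Sum this over at most $n^5$ columns and $n$ lengths $r\ge3000\ln n$. □

A *merge schedule* is a sequence of subsets of $E$, ending in $E$, in which each set is a singleton or the union of two earlier sets. Adding one example at a time is a special case, and so is divide and conquer.

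**Corollary 10** *For the examples of Theorem 9, every merge schedule contains a set $A$ with $\lambda_i(A)\ge\min\{2^n,t^{2^i}\}^{c'}$ for all $i\ge2$, where $c'>0$ is absolute. In particular, $\lambda_i(A)=2^{\Omega(n)}$ when $i\ge\log_2n$.*

**Proof.** The first occurrence of $E$ is the union of two proper subsets. One of them has at least $n/2$ elements, so Theorem 9(b) and (c) apply to it. □

The *Horn envelope* of $A$ is the set of $A$-closed vectors. It is the smallest set containing $A$ that a Horn formula in the $t$ arguments can define.

**Corollary 11** *For the same examples, the envelope of $E$ is defined by $O(t^3)$ Horn clauses. Defining the envelope of any proper subset with at least $n/2$ elements, without extra variables, takes Horn clauses with $2^{\Omega(n)}$ different sets of premises.*

**Proof.** The first statement is Lemma 8. For the second, take the vectors $Z_\beta$ from the proof of Theorem 9(b), with $i=n$. Each violates a clause of the formula. All its proper subsets are models, so the set of premises of that clause is exactly $Z_\beta$. □

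Determinacy is essential to Theorem 9. Introduce a variable $y_e$ for each $e\in A$, and write $x_S$ for the argument with column $S$. The conditions
$$x_S\to y_e\quad(e\in A\setminus S),\qquad \bigwedge_{e\in A\setminus S}y_e\to x_S,\qquad \bigwedge_{e\in A}y_e\to0$$
say that $x$ is the product of the nonempty set of examples with $y_e=0$. So a non-determinate clause of length $O(|A|t)$ covers exactly the $A$-closed vectors. This is the representation by characteristic models [9], written as a clause.

## 4 A restricted hypothesis language

An *exclusion clause* is a determinate clause whose head has $t$ distinct variables, and in which the third argument of every literal is a new variable or 0. It can only assert that certain products of arguments vanish.

Assume that every example has a 0 somewhere. Regard the columns as vertices of a hypergraph, and each example as the edge consisting of the columns that omit it. A set $Z$ is a *transversal* of $A$ exactly when $A\cap\operatorname{ext}(Z)=\emptyset$. Let $\tau(A)$ count the minimal transversals, and put $s=\tau(E)$.

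A least general exclusion clause covering $A$ rejects precisely the transversals. A minimal transversal can be rejected only by a literal asserting that its own product is 0. The shortest such clause therefore has length between $\tau(A)$ and $t\,\tau(A)$. Updating the minimal transversals one example at a time is Berge multiplication.

### 4.1 Guards in a projective plane

Let $m$ be a prime power, and let $E$ be the $n=m^2+m+1$ points of a projective plane of order $m$. Lines have $m+1$ points, and two lines meet in one point. The incidence graph is regular and bipartite, so it has a perfect matching. Write $\ell_q$ for the line matched with the point $q$. Then $q\in\ell_q$.

Fix $w\ge1$. For each point $q$ and each $D\subseteq\ell_q\setminus\{q\}$ with one or two elements, take $w$ copies of the column $\ell_q\setminus D$. Then $t=wn(n-1)/2$. For distinct points $q$ and $e$, some column from $\ell_q$ contains $q$ and omits $e$. Thus no edge contains another.

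**Theorem 12** *Every minimal transversal of $E$ has at most three elements, so $s\le t^3$. For every nonempty proper subset $A$ there is an integer $g\ge\max\{0,\,m-\sqrt{n-|A|-1}\}$ such that*
$$\tau(A)\ge\max\{w^g,\ \lfloor g/2\rfloor!\}.$$

**Proof.** All columns from $\ell_q$ contain $q$, so a transversal of $E$ includes columns from two different lines. These have at most one common point. If they have one, a third column of the transversal omits it. This proves the first statement.

Let $B=E\setminus A$ and $b=|B|$. For $e\in B$, let $d_e$ count the points $q\in B$ with $e\in\ell_q$. Two lines meet only once, so
$$\sum_{e\in B}d_e(d_e-1)\le b(b-1).$$
By convexity the mean $d\ge1$ of the $d_e$ satisfies $d(d-1)\le b-1$, whence $d\le1+\sqrt{b-1}$. But $d$ is also the mean of $|\ell_q\cap B|$ over $q\in B$. So for some $q\in B$ the set $G=\ell_q\cap A$ has size $g\ge m-\sqrt{b-1}$.

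Partition $G$ into parts of size one or two. Since $q\notin G$, there is a column $\ell_q\setminus D$ for each part $D$. These columns have no common point in $A$. If the column for $D$ is dropped, the others all contain $D$. They therefore form a minimal transversal.

The partition into singletons gives $w^g$ choices of copies. Splitting $G$ into two nearly equal halves and matching them gives at least $\lfloor g/2\rfloor!$ different partitions. □

The factorial bound survives the identification of columns that agree on $A$, because different parts $D$ leave different sets $G\setminus D$.

**Corollary 13** *For infinitely many $n$ there is a hypergraph with $n$ edges, with $s$ and $t$ polynomial in $n$, such that every merge schedule contains a set $A$ with*
$$\tau(A)\ge(st)^{\Omega(\sqrt n)}\qquad\text{and}\qquad\tau(A)\ge2^{\Omega(N^{1/12})}.$$
*Here $N$ is the sum of the sizes of all edges and all minimal transversals of the hypergraph.*

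**Proof.** Take $w=1$ and $m\ge7$. Every schedule contains a proper subset with $|A|\ge n/2$. Then $n-|A|-1\le(m^2+m-1)/2\le9m^2/16$, so $g\ge m/4$. Hence $\tau(A)\ge n^{\Omega(\sqrt n)}$. On the other hand, $st\le n^8$ and $N\le nt+3t^3=O(n^6)$. □

The construction also attains the exact exponent $j^i$, with $j=2$, for exclusion clauses of fixed depth. Take $m=2^i$ with $i\ge2$, and let $w$ grow. Any $n-1$ examples have $w^{2^i}=\Omega(t^{2^i})$ minimal transversals of size $2^i$, each expressible at depth $i$. All $n$ examples need only $O(t^3)$ literals. For $i=j=2$, the setting of Table 1 in [11], this uses 21 examples.

### 4.2 An ordering strategy

The square root in Corollary 13 cannot be improved. As in [3], the order is built from sets of edges that avoid given vertices, which here are extents. The greedy choice below gives a bound in terms of the number of edges.

Fix an integer $h$ with $1\le h\le n$. Start with an empty list $L$ and call Order($E$).

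```
Order(F):
  WHILE some column S not containing F has |(F ∩ S) − L| ≥ h
      choose such an S with |(F ∩ S) − L| greatest
      call Order(F ∩ S)
  append the elements of F − L to L, in any order
```

**Theorem 14** *For every hypergraph with nonempty edges, the procedure runs in time polynomial in $n$ and $t$, and every prefix $A$ of its output has $\tau(A)\le s^{n/h}t^h$. With $h=\lceil\sqrt n\rceil$ this is at most $(st)^{\sqrt n+1}$.*

**Proof.** Nested calls have strictly decreasing sets. Every call, together with its subcalls, lists a new example. Hence there are at most $n^2$ calls.

Two standard facts are needed. First, $\tau(A\cup B)\le\tau(A)\tau(B)$, because a minimal transversal of the union is a union of minimal transversals of $A$ and $B$.

Second, $\tau(F)\le s$ whenever $F=\operatorname{ext}(Y)$. To see this, let $Z$ be a minimal transversal of $F$. Then $Z\cup Y$ contains a minimal transversal $T$ of $E$. The columns in $Y$ contain $F$, so $T\setminus Y$ is a transversal of $F$ inside $Z$. Thus $Z=T\setminus Y$.

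Consider the moment just after an example is appended. Let the unfinished calls be on $F_0=E,F_1,\dots,F_d$. Let $r_l$ be the number of unlisted elements of $F_l$ when its call began, so that $n=r_0\ge\dots\ge r_d\ge h$. Let $c_l$ be the number of its immediate subcalls that have finished.

For $l<d$, the greedy choice ensures that each of these subcalls listed at least $r_{l+1}$ examples. Hence $(c_l+1)r_{l+1}\le r_l$. Also $c_dh\le r_d$. Repeated use of $(x-1)+(y-1)\le xy-1$ for $x,y\ge1$ gives
$$\sum_{l=0}^dc_l\ \le\ \sum_{l<d}\Big(\frac{r_l}{r_{l+1}}-1\Big)+\Big(\frac{r_d}h-1\Big)+1\ \le\ \frac nh .$$

The current prefix is therefore the union of at most $n/h$ extents and the nonempty set $B$ appended directly by the innermost call.

The loop of that call has ended, so every column contains either all of $B$ or fewer than $h$ elements of $B$. Take any member of a minimal transversal of $B$. It is a column of the second kind, and at most $h-1$ further members suffice to exclude its elements of $B$. So the transversal has at most $h$ members, and $\tau(B)\le t^h$. The two facts now give the bound. □

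## 5 Conclusion

Table 1 collects the results for unrestricted depth, when the arity and the final reduced clause are polynomial in the number $n$ of examples.

| Hypothesis language over $\mathcal K$ | Worst-case intermediate length under the best schedule |
|---|---|
| Determinate clauses | $2^{\Theta(n)}$ |
| Exclusion clauses (Berge multiplication) | $2^{\Theta(\sqrt n\log n)}$ |
| Arbitrary clauses | polynomial |

Table 1: The cost of reaching a short least general clause

The length bounds of [11] thus cannot be replaced by bounds polynomial in the input and the final reduced clause, whatever the order of merging.

The lower bounds concern least general clauses for subsets of the examples. They do not cover methods that discard non-redundant literals, such as GOLEM's functional and negative-based reductions. The table in Theorem 9 is obtained probabilistically, and the constants are not optimised. As they stand, they separate intermediate from final length at fixed depth once $i\ge7$. An explicit table with the same behaviour, and the best exponent for Berge multiplication in terms of the number of vertices, are left open.
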